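# The price of learning how much to forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Following the leader over a sliding window is a natural benchmark for prediction in changing environments, but the right window length is known only in hindsight. We determine the cost of matching the actual loss of the best window on arbitrary loss sequences. The cost depends on how aggressively the window is used. Suppose that the window of length $w$ feeds exponential weights with learning rate $\kappa/\sqrt w$, so that $\kappa=1$ is the conservative tuning and $\kappa=\infty$ follows the leader. For $T$ rounds and at most polynomially many experts, the minimax regret against the best window is
$$\Theta\Big(\sqrt{T\log\min\{T,\ \kappa\log T\}}\Big)\qquad\text{for all }\kappa\in[1,\infty].$$
Thus the $T$ windowed leaders are as hard to compete with as $T$ unrelated strategies, already for two experts with binary losses, while the $T$ conservative windows cost as much as $\log T$ strategies. The upper bound rests on a deterministic alternative: on every sequence, a window is either insensitive to its length or outperformed by Fixed Share.

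## 1 Introduction

We study prediction with expert advice when the identity of the best expert changes over time. The FIXED-SHARE algorithm [10] handles such changes in the worst case. A simpler approach is to discard old data and act on the last $w$ rounds. Following a suggestion of Warmuth and Koolen [17], Sani, Neu and Lazaric [16] analyze the strategy FTL($w$), which plays the best expert of the current window. They show that it has logarithmic regret on piecewise i.i.d. losses. Their $(\mathcal A,\mathcal B)$-PROD algorithm combines it with FIXED-SHARE and stays within a constant of the *actual loss* of FTL($w$) on every sequence.

This guarantee concerns a single window, whose recommended length depends on unknown properties of the data. What does it cost to match the actual loss of the *best* window?

Existing adaptive methods answer different questions. Luo and Schapire [14] obtain parameter-free bounds on both adversarial and piecewise stochastic data, but they compare with sequences of experts that switch a limited number of times. Statistical rules for choosing a window, such as that of Mazzetto and Upfal [15], assume independent observations. In the sliding-window model of Braverman et al. [4], the window is the period over which regret is measured. For our question, the standard method is to treat each window as an expert, as Liu and Hsieh [12] do for portfolios. This gives regret $\sqrt{(T/2)\log T}$. We know of no better upper bound, and of no lower bound beyond the elementary $\Omega(\sqrt T)$.

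One may expect the standard method to be wasteful. Windows of similar length share most of their data, which suggests that only about $\log T$ of them are really different. We show that this is false for FTL($w$): the environment can run a binary search over window lengths and force regret $\Omega(\sqrt{T\log T})$. It becomes true when the leader is replaced by conservatively tuned exponential weights. Nearby windows can still disagree, but only on sequences that are *easy*, in the sense that FIXED-SHARE outperforms the window in question. This leads to an algorithm with regret $\mathcal O(\sqrt{T\log\log T})$, and to matching bounds for every tuning between the two extremes.

## 2 Online prediction against the best window

---
**Parameters:** number of experts $N\ge2$, horizon $T\ge100$.
**In each round** $t=1,\dots,T$:

1. The learner picks a distribution $x_t$ over the experts.
2. A loss vector $\ell_t\in[0,1]^N$ is revealed.
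3. The learner pays $x_t\cdot\ell_t$.

---
Figure 1: The prediction game.

The game is shown in Figure 1. We write $L_T(\mathcal A)$ for the total loss of a strategy $\mathcal A$, and set $\ell_t=0$ for $t\notin\{1,\dots,T\}$. For $v\in\mathbb R^N$, let $P(v)$ be the distribution proportional to $(e^{-v_i})_i$. The strategy $\mathcal H(w,\eta)$ plays
$$p_t^{w,\eta}=P\big(\eta D_t^w\big),\qquad D_t^w=\sum_{s=t-w}^{t-1}\ell_s .$$
We let $\mathcal H(w,\infty)$ be FTL($w$), with any rule for breaking ties. For $\kappa\in[1,\infty]$, our benchmarks are $\mathcal B_w=\mathcal H(w,\kappa/\sqrt w)$, and the minimax regret is
$$V_T(N,\kappa)=\inf_{\mathcal A}\ \sup_{\ell_1,\dots,\ell_T}\Big(L_T(\mathcal A)-\min_{1\le w\le T}L_T(\mathcal B_w)\Big).$$

**Theorem 1.** *There are absolute constants $\gamma,\Gamma,T_0>0$ such that for all $N\ge2$, $T\ge T_0$ and $\kappa\in[1,\infty]$,*
$$\gamma\sqrt{T\log\min\{T,\kappa\log T\}}\ \le\ V_T(N,\kappa)\ \le\ \Gamma\sqrt{T\log\min\{T,\kappa\log(NT)\}}.$$

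The two sides have the same order whenever $\log N$ is at most a fixed power of $\log T$. We have not optimized the constants. This section gives the upper bound and Sect. 3 gives the lower bound. Throughout, we use
$$\Lambda=\log(NT),\qquad \varepsilon=\frac1{48\Lambda},\qquad \mathcal C=\{1,2,4,\dots\}\cap[1,\sqrt T].$$
Note that $\Lambda\ge5$ and $|\mathcal C|\le\Lambda$.

For $c\ge0$, let $\mathrm{OPT}_c$ be the minimum, over all sequences of experts, of the total loss plus $c$ times the number of switches. For $c\in\mathcal C$, let FS($c$) be FIXED-SHARE with learning rate $\lambda=\Lambda/c$, mixing in the uniform distribution with weight $1/T$ after each round. Its regret against any sequence with $k$ switches is at most $(k+1)\Lambda/\lambda+\lambda T/8$ (see [10] and [5, Sect. 5.2]). Since $c\le T/c$, this gives
$$L_T(\mathrm{FS}(c))\le \mathrm{OPT}_c+\Lambda T/c. \tag{1}$$

Our main tool, proved in App. A, describes the windows that these algorithms fail to outperform.

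**Theorem 2.** *Fix any loss sequence, a window $w\ge1$, a rate $\eta>0$, and $c\in\mathcal C$ with $\eta c\le\varepsilon$. If $L_T(\mathcal H(w,\eta))\le L_T(\mathrm{FS}(c'))$ for all $c'\in\mathcal C$, then for every integer $\delta\ge0$,*
$$\sum_{t=1}^T\big\|p_t^{w+\delta,\eta}-p_t^{w,\eta}\big\|_1\le\eta T\Big(8c+\frac{80\,\delta\Lambda}{c}\Big).$$

When $c\approx\sqrt{\delta\Lambda}$ is admissible, the bound is of order $\eta\sqrt{\delta\Lambda}$ per round. Up to the logarithm, this is the effect that $\delta$ additional fair coin flips would have, although no randomness is assumed.

Without the hypothesis, the effect can be of order $\eta\delta$. For example, let two experts take turns suffering unit loss for $m$ consecutive rounds, with $m$ even, and take $w=m^2$, $\eta=1/m$ and $\delta=m$. Once both windows are full, the shorter one predicts uniformly, while the longer one is bounded away from uniform in about half of the rounds. For $m\gg\Lambda$, however, FIXED-SHARE does far better than the shorter window on this sequence.

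Theorem 2 suggests the algorithm in Figure 2. It groups the windows into cells and runs PROD [6] in each cell on loss differences to a reference strategy, as in $D$-PROD [7] and $(\mathcal A,\mathcal B)$-PROD. Aggregating at a coarse and a fine level is a form of chaining (see, e.g., [8]). Here the cells need not have small diameter: the FIXED-SHARE instances cover the windows that stray from their reference.

---
**Input:** $\kappa\in[1,\infty)$. Set $\rho=\varepsilon^3/\kappa^2$ and $\beta=(\log T)/\sqrt T$.
Partition $\{1,\dots,T\}$ into cells according to the value of $\lfloor\log w/\log(1+\rho)\rfloor$. Let $\bar w$ be the longest window in the cell of $w$.
**In each round** $t=1,\dots,T$:

1. Compute the prediction $b_t^w$ of each $\mathcal B_w$.
2. In each cell, average these predictions with weights proportional to $\prod_{s<t}(1+\beta g_{s,w})$, where $g_{s,w}=(b_s^{\bar w}-b_s^w)\cdot\ell_s$.
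3. Combine the cell averages and the predictions of FS($c$), $c\in\mathcal C$, by HEDGE tuned for horizon $T$.

---
Figure 2: WINDOW-PROD.

**Corollary 1.** *For every loss sequence and every $w\le T$,*
$$L_T(\text{WINDOW-PROD})\le L_T(\mathcal B_w)+\sqrt{T\log(500\,\kappa\Lambda^2)}+2\sqrt T .$$

The proof is in App. B. Taking the better of WINDOW-PROD and HEDGE over all $T$ windows gives the upper bound of Thm. 1.

**Comparison with tracking bounds.** The predictions of $\mathcal H(w,\eta)$ move by $\mathcal O(\eta)$ per round. Treating them as an arbitrary slowly moving comparator gives regret of order $T\sqrt{\eta\Lambda}$, which is at least $T^{3/4}$ for each of our benchmarks.

**Comparison with general bounds for strategies.** Han, Rakhlin and Sridharan [9] bound the regret against a class of strategies by a sequential Rademacher complexity. In that quantity, the history shown to the strategies is decoupled from the outcomes on which they are scored. Theorem 2 depends on the link between the two: each loss that leaves a window was charged when it entered.

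## 3 Lower bounds and applications

The lower bounds hold for general rates. In their statements, the benchmarks are $\mathcal H(w,\eta_w)$ for $w\le T$, with $\eta_w\in(0,\infty]$. The number of experts is any $N\ge2$, the horizon exceeds an absolute constant, and $\gamma'>0$ is an absolute constant.

### 3.1 Aggressive windows

**Theorem 3.** *Suppose that $\eta_w\ge\theta/\sqrt T$ for all $w$, where $\log^2T\le\theta\le\sqrt T$. Then every learner has regret at least $\gamma'\sqrt{T\log\theta}$ against the best window on some sequence of losses in $\{0,1\}^N$.*

In particular, the minimax regret against the best FTL($w$) is $\Theta(\sqrt{T\log T})$ for every $N\ge2$.

The proof (App. C) repeatedly selects two groups of surviving windows, makes them bet on opposite sides of fair coins, and keeps the luckier group. This outer scheme is familiar from the lower bound of Ben-David, Pál and Shalev-Shwartz [1]. The difficulty is that the environment cannot dictate the bets. It must steer them through earlier losses, and any steering that the windows mispredict is a profit for the learner. Our construction uses a periodic pattern that the surviving windows predict almost perfectly. It creates a disagreement only when a suitable random excursion is about to leave one group of windows, because the departure of that excursion restores agreement for free.

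**Comparison with $(\mathcal A,\mathcal B)$-PROD.** The algorithm of [16] pays $\mathcal O(\sqrt{T\log T})$ against $\mathcal A$ for constant regret against $\mathcal B$. Let $\mathcal A$ be HEDGE over all windowed leaders, and let $\mathcal B$ be one favored window. By Thm. 3, the resulting regret against the best window has the optimal order, even among learners that give no special protection to $\mathcal B$.

### 3.2 Conservative windows

**Proposition 1.** *Suppose that $\eta_w\ge1/\sqrt w$ for all $w$. Then every learner has regret at least $\gamma'\sqrt{T\log\log T}$ against the best window on some sequence of losses in $\{0,1\}^N$.*

The proof is in App. D. The lower bound of Thm. 1 follows from Prop. 1 when $\kappa\le\log^2T$, and from Thm. 3 with $\theta=\min\{\kappa,\sqrt T\}$ otherwise.

The same results locate a transition among the power laws $\eta_w=w^{-\alpha}$. For fixed $N$, the minimax regret is $\Theta(\sqrt{T\log T})$ for each fixed $\alpha\in[0,1/2)$, by Thm. 3 with $\theta=T^{1/2-\alpha}$. At $\alpha=1/2$ it drops to $\Theta(\sqrt{T\log\log T})$.

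### 3.3 Piecewise i.i.d. losses

The windows that are cheap to learn retain the easy-data guarantee that motivates FTL($w$). Suppose that the losses are i.i.d. within each of $K$ segments, and that the best expert of each segment leads all others by at least $\Delta$ in expectation. Take $\kappa=\sqrt\Lambda$ and $w=\lceil8\Lambda/\Delta^2\rceil$.

Consider a round whose window lies in the current segment. By Hoeffding's inequality, with probability at least $1-Ne^{-w\Delta^2/8}\ge1-1/T$, the best expert leads all others by $w\Delta/2$ in the window. The others then have total weight at most $Ne^{-\kappa\sqrt w\Delta/2}\le1/T$. So the expected regret of $\mathcal B_w$ against the best experts of the segments is at most $Kw+2=\mathcal O(K\log(NT)/\Delta^2)$, essentially the bound of [16, Prop. 1]. By Cor. 1, the best window of this family can be matched on all sequences at cost $\mathcal O(\sqrt{T\log\log(NT)})$.

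## 4 Conclusions

We determined the order of the minimax regret against the best sliding window, for all tunings from conservative exponential weights to following the leader. The safe algorithm has a second role in this result. Besides protecting against a bad benchmark, it reduces the effective size of a family of benchmarks by outperforming its unstable members.

Three questions remain. The construction behind Thm. 3 uses rounds in which all experts have the same loss, so it does not cover binary prediction, where exactly one of two experts errs in each round. We do not know whether the dependence on $N$ in the upper bound is necessary. Finally, WINDOW-PROD evaluates every window, and it would be useful to obtain its guarantee while evaluating only a few.

## A Proof of Theorem 2

The decomposition in Step 1 is the work function of a uniform metrical task system [3, 2]. Step 2 is a windowed analogue of the be-the-leader inequality [11]. The passage through dyadic scales resembles the use of truncated variation in Young integration [13].

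Write $p_t=p_t^{w,\eta}$ and $L=L_T(\mathcal H(w,\eta))$. Note that $\eta\le\varepsilon<1$. We use $|e^z-1|\le2|z|$ for $|z|\le1$. We also use that, for a distribution $q$ and a nonzero vector $v\ge0$,
$$\big\|v/\|v\|_1-q\big\|_1\le2\|v-q\|_1. \tag{2}$$
Products, exponentials and inequalities of vectors are coordinatewise.

**Step 1: removing fluctuations below a given scale.** Fix a scale $b\ge0$ with $\eta b\le\varepsilon$. Set $Z_t=0$ for $t\le1$, and define
$$m_t=\min_i(Z_{t,i}+\ell_{t,i}),\qquad Z_{t+1,i}=\min\{Z_{t,i}+\ell_{t,i}-m_t,\ b\}.$$
Let $r_t$ be the amount removed by the cap, so that
$$\ell_t=m_t\mathbf 1+r_t+Z_{t+1}-Z_t. \tag{3}$$
Then $Z_t\in[0,b]^N$, $\min_iZ_{t,i}=0$ and $r_t\in[0,1]^N$. Both $m_t$ and $r_t$ vanish outside $\{1,\dots,T\}$.

The vectors $W_t=Z_t+\sum_{s<t}m_s\mathbf 1$ satisfy
$$W_{t+1,i}=\min\Big\{W_{t,i}+\ell_{t,i},\ b+\min_j(W_{t,j}+\ell_{t,j})\Big\}.$$
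This is the dynamic program for switching cost $b$, so $\sum_tm_t=\mathrm{OPT}_b$.

For all integers $t$, put
$$q_t=P\Big(\eta\sum_{s=t-w}^{t-1}r_s\Big),\qquad u_t=\frac{q_t+q_{t+w}}2,\qquad e_t=q_t\cdot(r_t+r_{t-w}).$$
Define also
$$E_b=\sum_{t=1}^Tu_t\cdot r_t,\qquad F_b=\sum_{t=1}^Tu_t\cdot(\ell_t-Z_{t+1}+Z_t)=\mathrm{OPT}_b+E_b,$$
and note that $\sum_{t\in\mathbb Z}e_t=2E_b$.

By (3), the window sums of $\ell$ and $r$ differ by $Z_t-Z_{t-w}\in[-b,b]^N$ plus a multiple of $\mathbf 1$. Hence
$$e^{-2\eta b}p_t\le q_t\le e^{2\eta b}p_t,\qquad\|p_t-q_t\|_1\le4\eta b. \tag{4}$$
Since $q_{t+1}$ is proportional to $q_te^{\eta(r_{t-w}-r_t)}$, inequality (2) gives
$$\|q_{t+1}-q_t\|_1\le4\eta e_t,\qquad\text{and so}\qquad\sum_t\|u_{t+1}-u_t\|_1\le8\eta E_b. \tag{5}$$

**Step 2: scale zero.** For $b=0$ we have $Z_t=0$, $q_t=p_t$ and $E_0\le T$. The function $\Phi(D)=-\eta^{-1}\log\sum_ie^{-\eta D_i}$ is concave with gradient $P(\eta D)$. Thus
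$$\Phi(D_{t+1}^w)-\Phi(D_t^w)\le p_t\cdot(\ell_t-\ell_{t-w}).$$
Sum over $t=1,\dots,T+w$ and use $D_1^w=D_{T+w+1}^w=0$. This yields $\sum_tp_{t+w}\cdot\ell_t\le\sum_tp_t\cdot\ell_t$, and therefore
$$F_0\le L. \tag{6}$$

**Step 3: changing the scale.** Let $b\le b'$ with $\eta b'\le\varepsilon$, and mark the quantities at scale $b'$ with primes. Put $X_t=Z_t-Z_t'$, so that $X_1=0$ and $\|X_t\|_\infty\le b'$. By (3) and $(u_t'-u_t)\cdot\mathbf 1=0$,
$$F_{b'}-F_b=\sum_{t=1}^T(u_t'-u_t)\cdot r_t'+\sum_{t=1}^Tu_t\cdot(X_{t+1}-X_t).$$
By (4), $|u_t'-u_t|\le(e^{4\eta b'}-1)u_t'\le8\eta b'u_t'$. So the first sum is at most $8\eta b'E_{b'}$. Summation by parts and (5) bound the second by $b'(1+8\eta E_b)$. Hence
$$F_{b'}-F_b\le8\eta b'(E_b+E_{b'})+b'. \tag{7}$$

**Step 4: using the hypothesis.** Let $Q$ be the maximum of $T$ and the numbers $bE_b$ for $b\in\mathcal C$, $b\le c$. Apply (7) along the scales $0,1,2,4,\dots,b$. There are at most $\Lambda$ steps, and in each the first term on the right of (7) is at most $24\eta Q$. With (6), we get
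$$F_b\le L+24\eta\Lambda Q+2b .$$
The hypothesis and (1) give $L\le\mathrm{OPT}_b+\Lambda T/b$. Since $E_b=F_b-\mathrm{OPT}_b$,
$$bE_b\le\Lambda T+24\eta b\Lambda Q+2b^2\le(\Lambda+2)T+Q/2 .$$
The right side is also at least $T$. It follows that $Q\le2(\Lambda+2)T\le4\Lambda T$, and in particular
$$E_c\le4\Lambda T/c. \tag{8}$$

**Step 5: lengthening the window.** Work at scale $c$ and fix $t$. Define
$$\tilde q_t=P\Big(\eta\sum_{s=t-w-\delta}^{t-1}r_s\Big),\qquad a_t=\eta\sum_{s=t-\delta}^{t-1}e_s .$$
We claim that $\|\tilde q_t-q_t\|_1\le10a_t$. This is trivial if $a_t>1/2$, so assume $a_t\le1/2$.

Starting from $v_{t-\delta}=\bar v_{t-\delta}=q_{t-\delta}$, define for $t-\delta\le s<t$
$$v_{s+1}=v_se^{-\eta r_s},\qquad\bar v_{s+1}=\bar v_se^{\eta(r_{s-w}-r_s)} .$$
Then $v_t$ is proportional to $\tilde q_t$, and $v_s\le\bar v_s=\|\bar v_s\|_1q_s$. Also $\|\bar v_{s+1}\|_1\le(1+2\eta e_s)\|\bar v_s\|_1$, so $\|\bar v_s\|_1\le\exp(2a_t)\le3$. Consequently
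$$\|v_t-q_{t-\delta}\|_1\le\sum_{s=t-\delta}^{t-1}\eta\,v_s\cdot r_s\le3a_t .$$
Now (2) gives $\|\tilde q_t-q_{t-\delta}\|_1\le6a_t$, and (5) gives $\|q_t-q_{t-\delta}\|_1\le4a_t$. This proves the claim.

Inequality (4) holds for any window length, so it also gives $\|p_t^{w+\delta,\eta}-\tilde q_t\|_1\le4\eta c$. Finally, $\sum_ta_t\le2\eta\delta E_c$. Altogether,
$$\sum_{t=1}^T\|p_t^{w+\delta,\eta}-p_t\|_1\le8\eta cT+20\eta\delta E_c ,$$
and (8) completes the proof. $\square$

## B Proof of Corollary 1

We use two standard guarantees for aggregating $n$ strategies.

- HEDGE, tuned for horizon $T$, has regret at most $\sqrt{(T/2)\log n}$ for losses in $[0,1]$ [5, Thm. 2.2].
- PROD with rate $\beta\le1/2$ and payoffs $g_{t,i}\in[-1,1]$ has regret at most $(\log n)/\beta+\beta\sum_tg_{t,i}^2$ against strategy $i$ [6].

Our $\beta$ is at most $1/2$ because $T\ge100$. There are at most $1+2\Lambda/\rho=1+2\cdot48^3\kappa^2\Lambda^4$ cells. So HEDGE aggregates at most $(500\kappa\Lambda^2)^2$ strategies, and its regret is at most $\sqrt{T\log(500\kappa\Lambda^2)}$. It remains to show that one of these strategies has loss at most $L_T(\mathcal B_w)+2\sqrt T$.

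If some FS($c$) has smaller loss than $\mathcal B_w$, we are done. Otherwise we claim that
$$\sum_t\|b_t^{\bar w}-b_t^w\|_1\le13\varepsilon T\le T/\Lambda. \tag{9}$$
Put $\eta=\kappa/\sqrt w$ and $\delta=\bar w-w$, so that $\delta\le\rho w=\varepsilon^3/\eta^2$. We may assume $\delta\ge1$, which forces $\eta\le\varepsilon$. Let $c$ be the largest power of two not exceeding $\varepsilon/\eta$. Since $\eta\ge1/\sqrt T$, we have $c\in\mathcal C$. As $c>\varepsilon/(2\eta)$, Thm. 2 gives
$$\sum_t\|p_t^{\bar w,\eta}-b_t^w\|_1\le8\varepsilon T+160\,\eta^2\delta\Lambda T/\varepsilon\le12\varepsilon T .$$

We must also change the rate from $\eta$ to $\kappa/\sqrt{\bar w}$. If $p=P(e^zv)$ has entropy $H$, then $dp_i/dz=p_i(\log p_i+H)$. Hence $\|dp/dz\|_1\le2H\le2\log N$. The logarithms of the two rates differ by at most $\rho/2$, so $\|b_t^{\bar w}-p_t^{\bar w,\eta}\|_1\le\rho\log N\le\varepsilon$. This proves (9).

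Since $g_{t,w}^2\le|g_{t,w}|\le\|b_t^{\bar w}-b_t^w\|_1$, the regret of the cell of $w$ against $\mathcal B_w$ is at most
$$\frac{\log T}{\beta}+\frac{\beta T}{\Lambda}\le2\sqrt T.\qquad\square$$

## C Proof of Theorem 3

**Reduction to a walk.** Split the experts into groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Each round is described by a step $y_t\in\{-1,0,1\}$. The first group has loss $\mathbb 1\{y_t=-1\}$ and the second has loss $\mathbb 1\{y_t=1\}$. A prediction with mass $(1+\sigma)/2$ on the first group has loss $(|y_t|-\sigma y_t)/2$.

Call $Y_t=\sum_{s\le t}y_s$ the *height*, and put $d_t^w=Y_{t-1}-Y_{t-1-w}$. Window $w$ predicts
$$\sigma_t^w=\tanh\frac{\eta_wd_t^w+b}2,\qquad b=\log\frac{\lceil N/2\rceil}{\lfloor N/2\rfloor}\in[0,\log2]. \tag{10}$$
For $\eta_w=\infty$ and $d_t^w\neq0$, this means $\sigma_t^w=\operatorname{sign}d_t^w$. With $\eta=\theta/\sqrt T\le1$, we obtain
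$$|\sigma_t^w-\operatorname{sign}d_t^w|\le4e^{-\eta|d_t^w|}\qquad\text{whenever }d_t^w\ne0. \tag{11}$$

We construct a random sequence that does not depend on the learner. Given the past, each round is either *fair*, with $y_t$ uniform on $\{-1,1\}$, or *scripted*, with $y_t$ determined. A learner's expected value of $\sigma y_t$ is zero in a fair round and at most $|y_t|$ in a scripted one. So for any window $w^*$ chosen in hindsight, twice the expected regret is at least
$$\mathbb E\Big[\sum_{t\text{ fair}}\sigma_t^{w^*}y_t-\sum_{t\text{ scripted}}\big(|y_t|-\sigma_t^{w^*}y_t\big)\Big]. \tag{12}$$
We call the first sum the *gain* and the second the *penalty*.

**Epochs.** Let $h_0$ be the largest power of ten with $h_0^2\le T\theta^{-1/2}$, and put $h_k=10^{-k}h_0$. Let $K$ be the largest index with $h_K^2\ge T\theta^{-3/4}$. Then $K=\Theta(\log\theta)$ and $h_K\ge T^{5/16}$.

We use $K$ epochs of $\lfloor T/K\rfloor$ rounds each. After epoch $k$ we retain a set $I_k$ of $h_k^2$ consecutive windows, with $I_k\subseteq I_{k-1}$ and $I_0=\{1,\dots,h_0^2\}$.

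Consider epoch $k$, and write $h=h_k$, $S=h^2$ and $M=42S$. Divide the epoch into $m$ full *periods* of $M$ rounds, and each period into 42 *slots* of $S$ rounds. The set $I_{k-1}$ has $100S\ge2M$ elements, so it contains $\{nM+1,\dots,(n+1)M\}$ for some $n\ge1$. Take the least such $n$ and define
$$I^+=nM+\{7S+1,\dots,8S\},\qquad I^-=nM+\{13S+1,\dots,14S\}.$$
We have $M\le nM\le T\theta^{-1/2}=o(T/K)$. Hence $m\ge4n$ and $mM\ge T/(2K)$ for large $T$.

**The sequence within an epoch.** Measure heights so that the epoch starts at height $6h$. A *move* is a monotone run of scripted unit steps. It takes at most $6h\le S$ rounds, so it fits in a slot. Every round not specified below has $y_t=0$.

The first $n$ periods are *preparatory*. They move down to $0$ in slot 21 and up to $6h$ in slot 42, and they count as unsuccessful. Each later period $i$ proceeds as follows.

- **Slot 15.** Move down to $h$.
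- **Slot 18.** Take fair steps until the height is $0$ or $5h$, or the slot ends. The period is *successful* if it reaches $5h$. It is a *test period* if both $i$ and $i-n$ are successful.
- **Slot 21.** Move down to $3h$ in a test period, and to $0$ otherwise.
- **Slot 24** (test periods only). Take fair steps until the height is $2h$ or $4h$, or the slot ends.
- **Slot 27** (test periods only). Move down to $0$.
- **Slot 42.** Move up to $6h$.

Every period, preparatory or not, has height $6h$ throughout slots 1–14 and height $0$ throughout slots 28–41.

Let $U$ be the sum of all steps taken in slot 24 during the epoch. Set $I_k=I^+$ if $U\ge0$, and $I_k=I^-$ otherwise. After the last epoch, choose any $w^*\in I_K$.

**What the windows see.** Let $t$ lie in slot $j$ of a period $i>n$. The reference time $t-1-w$ falls within slots $j-8$ and $j-7$ of period $i-n$ if $w\in I^+$. It falls within slots $j-14$ and $j-13$ of that period if $w\in I^-$. In both cases we include the instant at which the first of the two slots begins. The reference height $Y_{t-1-w}$ is therefore as follows.

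| Slot | Current activity | Reference for $I^+$ | Reference for $I^-$ |
|---|---|---|---|
| 15 | down from $6h$ | $6h$ | $6h$ |
| 18 | fair, below $5h$ | $6h$ | $6h$ |
| 21 | down from at most $5h$ | $6h$ | $6h$ |
| 24 | fair, between $2h$ and $4h$ | $h$ | $6h$ |
| 27 | down from at most $4h$ | $5h$ | $6h$ |
| 42 | up from $0$ | $0$ | $0$ |

The rows for slots 24 and 27 use the success of period $i-n$.

**The penalty.** Fix any $w\in I^+\cup I^-$. Each move in the table starts at or beyond its reference height and heads away from it. After $j\ge1$ steps of the move, $d_t^w$ has the sign of the move and $|d_t^w|\ge j$. By (11), the penalty of the move is at most
$$2+\sum_{j\ge1}4e^{-\eta j}\le6/\eta .$$
A period has at most four moves. A preparatory period has $12h$ nonzero steps, each with penalty at most 2. Using $m\le T/(42h^2)$, $n\le h_0^2/(42h^2)$ and $h^2\ge T\theta^{-3/4}$, the penalty of the epoch is always at most
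$$\frac{24m}\eta+24hn\le\frac T{h^2\eta}+\frac{h_0^2}h\le\sqrt T\big(\theta^{-1/4}+\theta^{-1/8}\big). \tag{13}$$

**The gain.** In every fair round, $|d_t^w|\ge h$ for all $w\in I^+\cup I^-$. Moreover $\eta h\ge\theta^{5/8}\ge\log T$. By (11), replacing $\sigma_t^w$ with $\operatorname{sign}d_t^w$ changes the gain of the epoch by at most 4.

In slot 18 this sign is $-1$ for both groups. In slot 24 it is $+1$ on $I^+$ and $-1$ on $I^-$. Let $U'$ be the sum of all steps taken in slot 18 during the epoch. Then every $w\in I_k$ gains at least $|U|-U'-4$, and $\mathbb EU'=0$.

It remains to bound $\mathbb E|U|$. Condition on the earlier epochs. By Donsker's theorem, there is an absolute constant $p_0>0$ such that, for large $h$, a simple random walk has probability at least $p_0$ of each of the following events:

- going from $h$ to $5h$ within $h^2$ steps without visiting $0$;
- reaching distance $h$ from its starting point within $h^2$ steps.

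Let $\xi_i$ be the displacement in slot 24 of period $i$, so that $U=\sum_i\xi_i$. The walks use independent coins. Hence $\mathbb E\xi_i^2\ge p_0^3h^2$ for each $i>2n$, and there are at least $m/2$ such periods. Given the successes and all the values $|\xi_i|$, the signs of the nonzero $\xi_i$ are independent and uniform. Khintchine's inequality and $\sum_i\xi_i^2\le mh^2$ give
$$\mathbb E|U|\ge\mathbb E\sqrt{\tfrac12\textstyle\sum_i\xi_i^2}\ge\frac{\mathbb E\sum_i\xi_i^2}{h\sqrt{2m}}\ge\frac{p_0^3h\sqrt m}{2\sqrt2}\ge\frac{p_0^3}{26}\sqrt{\frac TK}.$$
The last step uses $mh^2\ge T/(84K)$.

**Conclusion.** The window $w^*$ belongs to every $I_k$. Summing over the epochs and using (13), the quantity (12) is at least
$$\frac{p_0^3}{26}\sqrt{TK}-K\big(2\sqrt T\,\theta^{-1/8}+4\big).$$
Since $K=\Theta(\log\theta)$ and $\log^2T\le\theta\le\sqrt T$, the subtracted term is $o(\sqrt T)$, uniformly in $\theta$. The expected regret is thus $\Omega(\sqrt{T\log\theta})$, and some realization has at least this regret. $\square$

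## D Proof of Proposition 1

Use the reduction of App. C with every round fair. Let $w_1<\dots<w_K$ be the powers of four in $[T^{1/8},T^{1/4}]$, so that $K=\Theta(\log T)$. Write $\sigma_t^k$ for the prediction of window $w_k$, and put $G_t^k=\sum_{s\le t}\sigma_s^ky_s$. By (12), it suffices to show that $\mathbb E\max_kG_T^k=\Omega(\sqrt{T\log K})$.

**The windows often disagree.** Let $W=w_K$, $t>W$ and $k<l$. Let $A_t^{kl}=A_t^{lk}$ be the event that
$$d_t^{w_k}\in[-3\sqrt{w_k},-2\sqrt{w_k}]\qquad\text{and}\qquad d_t^{w_l}-d_t^{w_k}\ge4\sqrt{w_l}.$$
These conditions concern disjoint sets of $w_k$ and $w_l-w_k\ge3w_l/4$ steps. By the central limit theorem, $\mathbb P(A_t^{kl})\ge p_1$ for an absolute constant $p_1>0$ and large $T$. On this event $d_t^{w_l}\ge2\sqrt{w_l}$, so (10) gives $\sigma_t^k\le-1/2$ and $\sigma_t^l\ge1/2$.

**A potential.** Set $\beta=\frac18\sqrt{(\log K)/T}$ and
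$$\Psi_t=\log\Big(\frac1K\sum_ke^{\beta G_t^k}\Big).$$
Let $\pi_t$ be the distribution proportional to $(e^{\beta G_t^k})_k$. Averaging over $y_t$, and using $\log(1+z)\ge z/2$ on $[0,1]$, gives
$$\begin{aligned}\mathbb E[\Psi_t-\Psi_{t-1}\mid y_1,\dots,y_{t-1}]&=\frac12\log\sum_{k,l}\pi_{t-1,k}\pi_{t-1,l}\cosh\big(\beta(\sigma_t^k-\sigma_t^l)\big)\\&\ge\frac{\beta^2}8\sum_{k,l}\pi_{t-1,k}\pi_{t-1,l}(\sigma_t^k-\sigma_t^l)^2\ \ge\ 0 .\end{aligned}$$
For $t>W$, put $s=t-1-W$. For large $T$ we have $\pi_{t-1}\ge e^{-2\beta W}\pi_s\ge\pi_s/2$. The events $A_t^{kl}$ are independent of $\pi_s$. Therefore
$$\mathbb E[\Psi_t-\Psi_{t-1}]\ge\frac{p_1\beta^2}{32}\,\mathbb E\sum_{k\ne l}\pi_{s,k}\pi_{s,l}\ge\frac{p_1\beta^2}{32}\,\mathbb E\big[1-\max_k\pi_{s,k}\big]. \tag{14}$$

**The weights stay spread out.** Let $R=\max_kG_s^k-\frac1K\sum_kG_s^k\ge0$. Jensen's inequality gives $\max_k\pi_{s,k}\le e^{\beta R}/K$. Each $G^k$ is a martingale with increments in $[-1,1]$, so $\mathbb ER\le\sqrt{2T\log K}$ and $\mathbb E[\beta R]\le\frac14\log K$. By Markov's inequality, with probability at least $1/2$ we have $\max_k\pi_{s,k}\le K^{-1/2}\le1/2$.

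The last expectation in (14) is thus at least $1/4$. Summing over $t$,
$$\mathbb E\max_kG_T^k\ge\frac{\mathbb E\Psi_T}\beta\ge\frac{p_1\beta(T-W)}{128}=\Omega\big(\sqrt{T\log\log T}\big).\qquad\square$$
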